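\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathfrak F}

\title{Covariate-adjusted response-adaptive designs with many strata: Necessary and sufficient conditions for convergence and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baldi Antognini and Zagoraiou proved that, for a fixed set of covariate strata, the reinforced doubly adaptive biased coin design converges to any continuous target and leaves the least squares estimator asymptotically normal. We determine when these conclusions survive if the number of strata and their probabilities $p_s$ vary arbitrarily with the sample size $n$. The allocations converge on average if $\sum_s\min(p_s,1/n)\to0$, and in all strata at once if $\sum_s e^{-\eta np_s}\to0$ for every $\eta>0$. For Lipschitz targets, least squares is asymptotically normal in every direction if $\sum_s(np_s)^{-1}\to0$. For normal responses and any nonconstant continuous target depending on the two stratum means, each condition is also necessary, whatever design is used. With $S$ equally likely strata the three thresholds are $S=o(n)$, $S\log S=o(n)$ and $S=o(\sqrt n)$.
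\end{abstract}

\section{Introduction}
A comparative trial that adapts to its own outcomes has two obligations: to give the better treatment to more of its patients, and to end with valid inference. When the treatment effect changes with the patient's profile, both must be met stratum by stratum. Covariate-adjusted response-adaptive (CARA) designs do so by estimating a target proportion for each profile and steering the assignments towards it \cite{ZHCC}. Baldi Antognini and Zagoraiou \cite{BZ12} derived targets that weigh ethics against precision. To reach them they introduced the reinforced doubly adaptive biased coin design (RDBCD), a class that includes stratified versions of the procedures of \cite{HZ,HZH}. Their Theorem 7.1 states that the allocation proportions and the estimators are strongly consistent, and that the least squares estimator is asymptotically normal with the covariance of a trial run at the target.

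The theory has since been extended in several ways. Almost sure convergence was obtained for a much wider class of rules in \cite{BZ15}. Limit theorems are now available for efficient designs with several treatments \cite{YDK,Z26}, for nonparametric targets \cite{BFZ}, and for CARA procedures that also balance prognostic factors \cite{FM,TH}. To our knowledge, these results all keep the model fixed as the sample size grows. A diverging number of covariates is allowed in \cite{TZ}, for designs that do not use the responses. For adaptive linear models of growing dimension, \cite{Shen} gives sufficient conditions for asymptotic normality, and \cite{Lin} shows that some sampling schemes make even a single coefficient hard to estimate. This leaves open what a well-chosen design can achieve.

The question is a practical one, since the number of strata is the product of the numbers of levels of the factors. With a few factors many strata are already poorly represented, and these are the strata for which the RDBCD was devised.

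The aim of this paper is to find the exact range of validity of each conclusion of Theorem 7.1 of \cite{BZ12}. We first prove bounds for the whole RDBCD class whose constants do not depend on the number of strata or on their distribution. They yield three sufficient conditions on the covariate distribution. We then show that each condition is necessary for every sequential design. In particular, once $\sum_s(np_s)^{-1}$ stays away from zero, no allocation rule can deliver the normal limit of \cite{BZ12}, although the RDBCD may still reach its target in every stratum.

Two ideas are taken from earlier work. The bounds on the allocations use a last passage time, as in \cite{BZ12,HZH}. The analysis of least squares averages over the parameters and applies Stein's identity to the posterior, following Woodroofe \cite{W89}. The bias of order $1/n$ in a model of fixed dimension is known \cite{CW}; see \cite{WCL} for bandit algorithms. Such biases add up over the strata, much as in the incidental parameter problem \cite{NS}. The main step here is to prove that no design can cancel them without destroying the normal limit in another way.

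Section \ref{s2} sets out the model and the three properties under study. Section \ref{s3} gives the sufficient conditions and Section \ref{s4} shows that they are necessary. Section \ref{s5} treats the compound targets of \cite{BZ12}, and Section \ref{s6} contains a short discussion. The longer proofs are in the Appendix.

\section{The linear model with many strata}\label{s2}
The covariate profiles $Z_1,\dots,Z_n$ are i.i.d.\ on $\{1,\dots,S\}$ with $\Pr(Z_i=s)=p_s>0$. We write $\nu_s=np_s$ for the expected size of stratum $s$. A \emph{cell} is a pair $(s,k)$, where $k\in\{A,B\}$ is a treatment. The $j$th response observed in cell $(s,k)$ is
\begin{equation}\label{model}
\mu_{sk}+\varepsilon_{skj},\qquad |\mu_{sk}|\le K,\qquad E\varepsilon_{skj}=0,\qquad E\varepsilon_{skj}^2=\sigma^2>0 .
\end{equation}
The errors are independent, identically distributed within cells, and independent of the covariates and of the randomization. Their laws belong to a fixed family with uniformly integrable squares. The constants $K$ and $\sigma$ are fixed, whereas $S$, $p$ and $\mu$ may depend on $n$. Model \eqref{model} is the model of \cite{BZ12} with all interactions, written in terms of the cell means. The two parametrizations have the same linear combinations.

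After $i$ patients, let $N_i(s)$ and $N_i(s,k)$ be the stratum and cell counts. Put $\hat p_i(s)=N_i(s)/i$ and $\pi_i(s)=N_i(s,A)/N_i(s)$, with $\pi_i(s)=1/2$ for an empty stratum. The least squares estimator $\hat\mu_i(s,k)$ is the cell average, taken to be $0$ for an empty cell.

A \emph{target} is a measurable function $\pi^*(s;\mu',p')$, defined for all $\mu'\in\mathbb R^{2S}$ and all probability vectors $p'$, that gives the desired proportion of $A$ in stratum $s$. Its true value is $\pi^*(s)$ and its estimate is $\hat\pi^*_i(s)=\pi^*(s;\hat\mu_i,\hat p_i)$. Let
\[
\pi^*(s,A)=\pi^*(s),\qquad \pi^*(s,B)=1-\pi^*(s),\qquad \nu_{sk}=\nu_s\pi^*(s,k).
\]
For a nonzero vector $a\in\mathbb R^{2S}$ the standardized least squares error is
\begin{equation}\label{Tn}
T_n(a)=\frac{\sum_{s,k}a_{sk}\{\hat\mu_n(s,k)-\mu_{sk}\}}{\sigma\bigl(\sum_{s,k}a_{sk}^2/\nu_{sk}\bigr)^{1/2}} .
\end{equation}
With $\Phi$ the standard normal distribution function, we study three properties as $n\to\infty$:
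\begin{itemize}
\item[(P1)] $\sum_sp_sE|\pi_n(s)-\pi^*(s)|\to0$;
\item[(P2)] $\max_s|\pi_n(s)-\pi^*(s)|\to0$ in probability;
\item[(P3)] $\sup_{a\ne0}\sup_x|\Pr\{T_n(a)\le x\}-\Phi(x)|\to0$.
\end{itemize}
In a fixed model (P1) and (P2) are equivalent, and (P3) is the asymptotic normality in Theorem 7.1 of \cite{BZ12}. The corresponding conditions on the covariate distribution will be
\begin{itemize}
\item[(D1)] $\sum_s\min(p_s,1/n)\to0$;
\item[(D2)] $\sum_s\exp(-\eta\nu_s)\to0$ for every $\eta>0$;
\item[(D3)] $\sum_s1/\nu_s\to0$.
\end{itemize}

\section{The reinforced design with many strata}\label{s3}
The first two patients of each stratum receive $A$ and $B$ in random order. Afterwards, if patient $i+1$ belongs to stratum $s$, the RDBCD assigns $A$ with probability $\varphi(\pi_i(s),\hat\pi_i^*(s),\hat p_i(s))$. We only require that $\varphi$ be measurable and that
\begin{equation}\label{sign}
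\varphi(x,y,z)\ge y\quad\text{if }x<y,\qquad\qquad \varphi(x,y,z)\le y\quad\text{if }x>y .
\end{equation}
This follows from conditions (i) and (ii) in Section 7 of \cite{BZ12}. The function $\varphi$ may be discontinuous, may take the values $0$ and $1$, and may depend on $s$ and $n$.

The continuity assumed in \cite{BZ12} has to be made uniform in the dimension. Fix $c\in(0,1/2)$ and a continuous, concave, increasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(x)\ge x$. Write $\mu_t=(\mu_{tA},\mu_{tB})$. We assume:
\begin{itemize}
\item[(T1)] the target takes its values in $[c,1-c]$;
\item[(T2)] there is a stochastic $S\times S$ matrix $Q$ such that $|\pi^*(s;\mu',p')-\pi^*(s)|\le\psi(d_s)$ for all $s,\mu',p'$, where
\begin{equation}\label{ds}
d_s^2=\sum_tQ(s,t)\,\frac{p_t}{p_s}\biggl\{|\mu'_t-\mu_t|^2+\Bigl(\frac{p'_t}{p_t}-1\Bigr)^2\biggr\}.
\end{equation}
\end{itemize}
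The matrix $Q$ lets the target of one stratum depend on all the others, as the compound targets do.

\begin{example}\label{local}
Let $h:[-K,K]^2\to(0,1)$ be a fixed continuous function, and let $\pi^*(s)=h(\mu_{sA},\mu_{sB})$. Estimates are clipped to $[-K,K]$ before $h$ is applied. We call this a \emph{local} target. It satisfies (T1) and (T2) with $Q$ the identity and with $c$ and $\psi$ depending only on $h$. If $h$ is Lipschitz, $\psi$ can be taken linear.
\end{example}

\begin{theorem}\label{upper}
Consider any RDBCD whose target satisfies \textup{(T1)} and \textup{(T2)}. The constants below do not depend on $n$, $S$, $p$, $\mu$, $Q$ or $\varphi$.
\begin{itemize}
\item[\textup{(a)}] There is a constant $C$ such that, for every cell,
\[
E\{\pi_n(s)-\pi^*(s)\}^2+E\{\hat\pi^*_n(s)-\pi^*(s)\}^2\le C\psi(\nu_s^{-1/2})^2,
\]
and $E\{\hat\mu_n(s,k)-\mu_{sk}\}^2\le C/\nu_s$. Hence \textup{(D1)} implies \textup{(P1)}.
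\item[\textup{(b)}] Suppose that the errors are sub-Gaussian, that is, $Ee^{t\varepsilon}\le e^{\sigma_0^2t^2/2}$ for all $t$ and a fixed $\sigma_0$. For every $x>0$ there is $\eta>0$ such that, with probability at least $1-C\sum_se^{-\eta\nu_s}$,
\[
\max_{s,k}\max\bigl\{|\pi_n(s)-\pi^*(s)|,\ |\hat\pi_n^*(s)-\pi^*(s)|,\ |\hat\mu_n(s,k)-\mu_{sk}|\bigr\}\le x .
\]
Hence \textup{(D2)} implies \textup{(P2)}, and this maximum tends to zero almost surely if $\min_s\nu_s/\log n\to\infty$.
\item[\textup{(c)}] If $\sum_s\psi(\nu_s^{-1/2})^2\to0$, then \textup{(P3)} holds, uniformly in $\mu$ and $\varphi$. In particular, \textup{(D3)} implies \textup{(P3)} when $\psi$ is linear.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{a1}.
\end{proof}

\begin{remark}
The conclusions of Theorem 7.1 of \cite{BZ12} are recovered by fixing the model and the design, and neither (T1) nor sub-Gaussian errors are then needed. A continuous target with values in $(0,1)$ satisfies (T2) with $Q(s,t)=1/S$ and a suitable $\psi$. All the estimates stay in a compact set determined by the errors alone. Hence truncating the target to $[c,1-c]$ leaves the whole trial unchanged, with a probability that tends to one as $c\to0$.

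For the truncated target, part (c) gives the normal limit. Moreover, the variable $X=X_n$ in \eqref{X} satisfies $EX_n^2=O(1/n)$ and $X_m\le2X_n$ for $n/2\le m\le n$. So $X_n\to0$ almost surely, by the Borel--Cantelli lemma along powers of two. Strong consistency follows from \eqref{track} and the strong law.
\end{remark}

\section{Necessary conditions for arbitrary designs}\label{s4}
By a \emph{design} we now mean any rule that chooses each assignment from the earlier assignments and responses, the covariates of all $n$ patients, and an independent randomization. It may use $n$, $p$, $\sigma$ and the form of the target, but not $\mu$. A property is \emph{attainable} if some sequence of designs has it uniformly in $\mu\in[-K,K]^{2S}$.

\begin{theorem}\label{main}
Let the errors be normal, and let the target be local, with $h$ continuous and not constant. Let $S$ and $p$ depend on $n$ in any way. Then, for $j=1,2,3$,
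\[
\textup{(P}j\textup{)}\ \text{is attainable}\quad\Longleftrightarrow\quad\textup{(D}j\textup{)}\ \text{holds}.
\]
If $h$ is Lipschitz, every RDBCD has each property that is attainable. In that case the minimax value of the risk in \textup{(P1)} is of exact order $\sum_sp_s\min(1,\nu_s^{-1/2})$, and every RDBCD achieves this order.
\end{theorem}
\begin{proof}
Sufficiency and the upper bound on the risk follow from Theorem \ref{upper} and Example \ref{local}, except for (P3) when $h$ is not Lipschitz. In that case take Lipschitz functions $h_m$ with values in $[\min h,\max h]$ and $\sup|h_m-h|\le1/m$. Under (D3), an RDBCD aimed at $h_m$ has (P3) for the target $h_m$. Replacing $h_m$ by $h$ multiplies \eqref{Tn} by a nonrandom factor $1+O(1/m)$. So the supremum in (P3) for the target $h$ has upper limit $O(1/m)$, and it suffices to let $m$ grow slowly enough with $n$.

The necessity of (D1) and (D2) and the lower bound on the risk are proved in Appendix \ref{a2}. The necessity of (D3) is proved in Appendix \ref{a3}.
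\end{proof}

\begin{remark}
If $p_s=1/S$, the three conditions read $S=o(n)$, $S\log S=o(n)$ and $S=o(\sqrt n)$. Between the last two thresholds the RDBCD satisfies $\max_{s,k}|N_n(s,k)/\nu_{sk}-1|\to0$ in probability. Its normalized information matrix therefore converges to the identity in operator norm. In fixed dimension this is the stability condition under which Lai and Wei \cite{LW} obtain asymptotic normality. Here, by contrast, every design admits nonrandom sequences $\mu$ and $a$ along which $T_n(a)$ does not converge to $N(0,1)$.
\end{remark}

\subsection{Example: independent binary covariates}
For $q$ independent binary factors with prevalences $\rho_1,\dots,\rho_q$,
\[
\sum_s\frac1{\nu_s}=\frac1n\prod_{j=1}^q\frac1{\rho_j(1-\rho_j)} .
\]
If all the prevalences are $1/2$, the target can be reached on average exactly when $2^q=o(n)$, whereas (P3) needs $4^q=o(n)$. With $n=500$, as in the simulations of \cite{BZ12}, the sum is about $0.03$ for two such factors, $0.5$ for four and $2$ for five.

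\subsection{Example: the average treatment effect}
The failure of (P3) affects the most common summary of a trial. Put $\theta_s=\mu_{sA}-\mu_{sB}$ and
\[
\bar\theta=\sum_sp_s\theta_s,\qquad \hat\theta_n=\sum_sp_s\{\hat\mu_n(s,A)-\hat\mu_n(s,B)\}.
\]
Consider a local target of the form $\pi^*(s)=h(\theta_s)$ with $h$ continuously differentiable, and let $w=1/\{h(1-h)\}$. We average over the parameters by drawing the $\mu_{sk}$ independently from fixed densities $f_k^2$, where $f_A$ and $f_B$ are smooth with compact support in $(-K,K)$.

\begin{proposition}\label{shift}
Let the errors be normal, let $\max_sp_s\to0$, and assume \textup{(D2)}. Put $v=\sigma^2Ew(\theta_1)$ and $b=\sigma^2Ew'(\theta_1)$. Under any design that has \textup{(P2)} uniformly in $\mu$,
\[
\sqrt n\,(\hat\theta_n-\bar\theta)\to N(\lambda b,v)\quad\text{in law}\qquad\text{if }S/\sqrt n\to\lambda<\infty,
\]
while $(n/S)(\hat\theta_n-\bar\theta)\to b$ in probability if $S/\sqrt n\to\infty$.
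\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{a4}.
\end{proof}

The shift is thus determined by the target and is the same for all allocation functions. For instance, let $\sigma=1$ and $h(\theta)=1/(1+e^{-\theta})$, so that $w=2+2\cosh\theta$. If the effects are concentrated near $2$, then $b/\sqrt v\approx2\sinh1\approx2.35$. For $\lambda=1$ the usual $95\%$ interval then has limiting average coverage of about $35\%$, and it errs by overstating the benefit of the better treatment.

\section{The compound targets}\label{s5}
Consider two factors with $J+1$ and $L+1$ levels, where $J,L\ge1$ may grow with $n$, so that $S=(J+1)(L+1)$. Let $r=\sum_sp_s|\theta_s|$. The compound target of \cite[Sections 5 and 6]{BZ12} minimizes the strictly convex function
\begin{equation}\label{compound}
\omega(r)\frac{r}{\Phi_E(\pi)}+\{1-\omega(r)\}F(\pi),\qquad \Phi_E(\pi)=\frac r2+\sum_sp_s\theta_s\Bigl(\pi_s-\frac12\Bigr).
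\end{equation}
For the determinant and the trace criteria, in the forms used in Sections 6.1 and 6.2 of that paper, respectively,
\[
F(\pi)=\prod_s\frac1{4\pi_s(1-\pi_s)}\qquad\text{and}\qquad
F(\pi)=\frac{\sum_sc_s/\{p_s\pi_s(1-\pi_s)\}}{4\sum_sc_s/p_s}.
\]
The weights satisfy $c_s\ge1$ and $\sum_sc_s\le4S$, and $c_s=1$ in the $JL$ strata that involve no reference category. For the determinant criterion we put $c_s=1$ throughout.

Let the ethical weight $\omega:(0,\infty)\to(0,1)$ be locally Lipschitz. Assume that $\beta\le Sp_s\le1/\beta$ and $r\ge\beta$ for a fixed $\beta\in(0,1)$. To estimate the target, clip the estimated means to $[-K,K]$ and the estimated probabilities to $[\beta/S,1/(\beta S)]$. Then minimize \eqref{compound} and truncate the result to $[c,1-c]$. If the estimated $r$ vanishes, use $1/2$.

\begin{corollary}
For $c$ small enough, depending only on $\beta$, $K$ and $\omega$, the truncation does not affect the true target. Uniformly in the admissible $\mu$, every RDBCD then has \textup{(P1)} if $S=o(n)$, has \textup{(P2)} if $S\log S=o(n)$ and the errors are sub-Gaussian, and has \textup{(P3)} if $S=o(\sqrt n)$.

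For the trace criteria with normal errors, $p_s=1/S$ and $\beta<K/8$, no design has \textup{(P3)} uniformly in the admissible $\mu$ unless $S=o(\sqrt n)$.
\end{corollary}
\begin{proof}
Put $\kappa=r\omega(r)/\{1-\omega(r)\}$. The stationarity equations of \eqref{compound} are solved by
\[
\pi_s=g(zx_s),\qquad z\Gamma(z)=\kappa,
\]
with the following ingredients, where $\Phi_E$ and $F$ are evaluated at $\pi_s=g(zx_s)$.
\begin{itemize}
\item Determinant: $g^{-1}(\pi)=(2\pi-1)/\{\pi(1-\pi)\}$, $x_s=p_s\theta_s$ and $\Gamma=\Phi_E^2F$.
\item Trace: $g^{-1}(\pi)=(2\pi-1)/\{\pi(1-\pi)\}^2$, $x_s=4\theta_sp_s^2c_s^{-1}\sum_tc_t/p_t$ and $\Gamma=\Phi_E^2$.
\end{itemize}
In both cases $g$ is increasing and Lipschitz, with $g(0)=1/2$. On $[0,\infty)$ the function $\Gamma$ is continuous, nondecreasing and at least $r^2/4$. Hence the root $z$ is unique and at most $4\kappa/r^2$. As the $x_s$ are bounded, the true target is bounded away from $0$ and $1$.

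To check (T2), let $(\mu',p')$ be clipped, which can only decrease \eqref{ds}. Primes denote the quantities computed from $(\mu',p')$. Put $e_t=|\mu'_t-\mu_t|+|p'_t/p_t-1|$ and $\bar e=S^{-1}\sum_tc_te_t$, and take
\[
Q(s,t)=\tfrac12 1_{\{t=s\}}+\tfrac12c_t\Big/\sum_uc_u .
\]
Then $e_s+\bar e\le Cd_s$ by Jensen's inequality. We may assume that $\bar e$ is below a small constant, since otherwise the bound $Cd_s$ in (T2) is trivial. Then $|r'-r|\le C\bar e$, $r'\ge\beta/2$, $|\kappa'-\kappa|\le C\bar e$ and $z'\le C$.

Also $|x'_t-x_t|$ is at most $Ce_t/S$ for the determinant and at most $C(e_t+\bar e)$ for the trace. It follows that $|\Gamma'-\Gamma|\le C\bar e$ on bounded intervals. For the determinant we use here that $\log F$ is the sum over $t$ of a locally Lipschitz function of $zx_t$ that vanishes at $0$, and that $\sum_t|x_t|=r$. Therefore
\[
\tfrac14r^2|z'-z|\le|z'\Gamma(z')-z\Gamma(z)|\le z'|\Gamma(z')-\Gamma'(z')|+|\kappa'-\kappa|\le C\bar e .
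\]
So $|\pi'_s-\pi_s|\le Cd_s$, and Theorem \ref{upper} applies with a linear $\psi$.

For the converse, suppose that $S/\sqrt n$ stays away from zero along a subsequence. We may assume that $JL/S$ converges and that $S^{-1}\sum_sc_s\to\bar c$. In the $JL\ge S/4$ strata without a reference category, draw the $\mu_{sA}$ independently and uniformly from $[-K,K]$. Set all the other means to zero. By the law of large numbers, $r$, $\kappa$ and each value $\Gamma(z)$ converge in probability to positive constants, and the limit of $r$ is at least $K/8>\beta$. By monotonicity the root converges in probability to some $z_0>0$.

Thus $\pi^*(s)-h(\mu_{sA})\to0$ in probability, simultaneously in these strata, for the strictly increasing function $h(x)=g(4\bar cz_0x)$. Apply Appendix \ref{a3} to these strata. It uses (P3) only to obtain $\min_s\nu_s\to\infty$, \eqref{single} and \eqref{Tlimit}, and these are unaffected when $\pi^*(s)$ is replaced by $h(\mu_{sA})$. It shows that $h$ is constant, which is a contradiction.
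\end{proof}

\section{Discussion}\label{s6}
In a fixed model, convergence to the target and asymptotic normality go together. With many strata they separate, and normality is the first to fail. The quantity that governs it, $\sum_s(np_s)^{-1}$, can be computed when the trial is planned. No allocation rule can move any of the three thresholds, so the benefit of reinforcing rare strata lies in the constants and in the finite sample behavior.

Our converse results assume normal errors and concern local targets and, for (P3), the trace criteria. We claim none for the determinant criterion. The necessity of (D3) is a statement about least squares. It does not apply to reweighted or decorrelated estimators such as those of \cite{DMST,Hadad}. We have not treated generalized linear models or more than two treatments.

\appendix
\section{Appendix}
Throughout, $C$ denotes constants that may change from line to line, and $\|\cdot\|$ is the $L^2$ norm.

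\subsection{Proof of Theorem \ref{upper}}\label{a1}
Generate the assignments from independent uniform variables. Fix a cell $(s,k)$ and drop its labels, so that $p=p_s$, $\nu=\nu_s$, $\pi=\pi^*(s,k)$, $N_i=N_i(s)$ and $\widetilde N_i=N_i(s,k)$. Let $y_i$ be the estimated target for treatment $k$ after $i$ patients, and let $e_i=|\hat\mu_i(s,k)-\mu_{sk}|$. Let $I_i$ and $\delta_i$ indicate that patient $i$ is in the stratum and in the cell. Let $\varphi_i$ be the probability with which the design puts that patient in the cell, so that $\varphi_i=0$ if $I_i=0$. For real $m\in[1,n]$ define
\[
M_m=\max_{j\le m}\Bigl|\sum_{i\le j}(\delta_i-\varphi_i)\Bigr|,\qquad
G_m=\max_{j\le m}|N_j-jp|,\qquad
U_m=\max_{j\le N_{\lfloor m\rfloor}}\Bigl|\sum_{l\le j}\varepsilon_{skl}\Bigr|,
\]
\[
H_m=2+2M_m+G_m,\qquad R=K+\sup_{j\ge1}\Bigl|\frac1j\sum_{l\le j}\varepsilon_{skl}\Bigr| .
\]
The variables $M_m$, $G_m$ and $H_m$ are the same for both cells of a stratum.

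Given all the covariates and all the errors, the sums in $M_m$ form a martingale. Its increments are bounded by $1$ and vanish when $I_i=0$. The variable $R$ depends on the errors only, and $\|R\|\le K+2\sigma$ by Doob's inequality for reversed martingales. Doob's inequality, applied conditionally, now gives
\begin{equation}\label{moments}
\|G_m\|+\|U_m\|\le C\sqrt{mp},\qquad \|H_m\|+\|H_mR\|\le C(1+\sqrt{mp}).
\end{equation}

\emph{Step 1: a pathwise inequality.} Let $v_0\le v_1\le\dots\le v_n\le1$ be any numbers, possibly random, with $y_i\ge v_i$ for $i\ge1$. We claim that
\begin{equation}\label{last}
\widetilde N_j\ge\sum_{i\le j}I_iv_{i-1}-2-2M_j,\qquad j\le n .
\end{equation}
This is clear if $N_j=0$. Otherwise let $l\le j$ be the last patient of the stratum who either is one of its first two patients or finds $\widetilde N_{l-1}\ge y_{l-1}N_{l-1}$. In the first case $\sum_{i\le l}I_iv_{i-1}\le2$. In the second case
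\[
\sum_{i\le l}I_iv_{i-1}\le N_{l-1}v_{l-1}+1\le\widetilde N_l+1 .
\]
For $l<i\le j$, condition \eqref{sign} gives $\varphi_i\ge I_iv_{i-1}$. Hence $\widetilde N_j-\widetilde N_l\ge\sum_{l<i\le j}I_iv_{i-1}-2M_j$, and \eqref{last} follows.

\emph{Step 2: the estimators.} Taking $v_i=c$ in \eqref{last} gives
\begin{equation}\label{floor}
\widetilde N_i\ge cip-H_m,\qquad i\le m .
\end{equation}
Since $\widetilde N_ie_i\le U_m$ and $e_i\le R$, we obtain $cip\,e_i\le U_m+H_mR$. Use this bound if $mp\ge1$, and use $e_i\le R$ if $mp<1$. Together with $|\hat p_i/p-1|\le G_m/(ip)$ and \eqref{moments}, this yields
\begin{equation}\label{block}
E\max_{m/2<i\le m}p\bigl\{e_i^2+(\hat p_i/p-1)^2\bigr\}\le C/m .
\end{equation}
The case $m=n$ is the bound on $\hat\mu_n$ in (a).

Let $d_s(i)$ be \eqref{ds} evaluated at $(\hat\mu_i,\hat p_i)$. As \eqref{block} holds in every cell and $Q$ is stochastic, $E\max_{m/2<i\le m}d_s(i)^2\le C/(mp)$. Put
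\begin{equation}\label{X}
\Delta=\max_{1\le i\le n}(i/n)^{3/4}\min\{1,d_s(i)\},\qquad X=\Delta+H_n/\nu .
\end{equation}
Summing over $m=2^{-j}n$ gives $E\Delta^2\le C\nu^{-1}\sum_{j\ge0}2^{-3j/2}2^j\le C/\nu$. Therefore $EX^2\le C/\nu$ when $\nu\ge1$.

\emph{Step 3: the allocations.} By concavity, $\psi(ax)\le a\psi(x)$ for $a\ge1$. Since also $\psi(1)\ge1$, condition (T2) gives
\[
|y_i-\pi|\le b_i:=\min\{1,(n/i)^{3/4}\psi(\Delta)\}.
\]
Set $b_0=1$. The $b_i$ are nonincreasing, so summation by parts gives
\[
\sum_{i\le n}I_ib_{i-1}\le p\sum_{i\le n}b_{i-1}+G_n\le1+4\nu\psi(\Delta)+G_n .
\]
Apply \eqref{last} to both treatments, with $v_i=\pi^*(s,k)-b_i$. The two counts add up to $N_n$, so $|\widetilde N_n-\pi N_n|\le4\nu\psi(\Delta)+2H_n$. Both $|\widetilde N_n-\pi\nu|$ and $\nu|\pi_n(s)-\pi^*(s)|$ are at most $|\widetilde N_n-\pi N_n|+G_n$. Using $\psi(x)\ge x$, we conclude that
\begin{equation}\label{track}
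\max\bigl\{|\widetilde N_n/\nu-\pi|,\ |\pi_n(s)-\pi^*(s)|,\ |\hat\pi^*_n(s)-\pi^*(s)|\bigr\}\le7\psi(X).
\end{equation}
Now $\psi(X)\le\psi(\nu^{-1/2})(1+\sqrt\nu X)$, so $\|\psi(X)\|\le C\psi(\nu^{-1/2})$ for $\nu\ge1$. This proves the first bound in (a), which is trivial for $\nu<1$. By Jensen's inequality the risk in (P1) is at most
\[
C\sum_sp_s\psi\bigl(\min(1,\nu_s^{-1/2})\bigr)\le C\psi\Bigl(\Bigl\{\sum_s\min(p_s,1/n)\Bigr\}^{1/2}\Bigr),
\]
which completes (a).

\emph{Step 4: proof of \textup{(b)}.} Let $\rho\in(0,1)$, and let $\mathcal G$ be the event that $H_n(t)\le c\rho\nu_t/2$ in every stratum $t$. Apply Bernstein's maximal inequality to $G_n(t)$. On $\{N_n(t)\le2\nu_t\}$, apply the maximal Azuma--Hoeffding inequality to $M_n(t)$ given the covariates. This gives
\[
\Pr(\mathcal G^c)\le C\sum_t\exp(-\rho^2\nu_t/C),
\]
where the leading constant takes care of strata in which $\rho^2\nu_t$ is small. Define
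\[
V_t=1_{\mathcal G}\{U_n(t,A)+U_n(t,B)+G_n(t)\}/\sqrt{\nu_t}.
\]
On $\mathcal G$ we have $G_n(t)\le\nu_t$ and $N_n(t)\le2\nu_t$. So Bernstein's inequality and the sub-Gaussian maximal inequality give $\Pr(V_t>u)\le6e^{-u^2/C}$ for all $u>0$. Hence $E\exp(V_t^2/C)\le2$ for a larger $C$, and by convexity
\[
E\exp\Bigl\{\sum_tQ(s,t)V_t^2/C\Bigr\}\le2 .
\]
On $\mathcal G$, \eqref{floor} gives $N_i(t,k)\ge c\rho\nu_t/2$ for all $i\ge\rho n$. For these $i$,
\[
d_s(i)^2\le\frac{C}{\rho^2\nu_s}\sum_tQ(s,t)V_t^2,\qquad |\hat\mu_i(s,k)-\mu_{sk}|^2\le\frac{CV_s^2}{\rho^2\nu_s}.
\]
By Markov's inequality, outside an event of probability $C\sum_s\exp(-\rho^4\nu_s/C)$, the event $\mathcal G$ occurs and both right-hand sides are at most $\rho^2$ for every $s$. Then $X\le2\rho^{3/4}$ in every stratum. Choose $\rho$ with $7\psi(2\rho^{3/4})\le x$, which also gives $\rho\le x$, and apply \eqref{track}. The almost sure statement follows from the Borel--Cantelli lemma, since $S\le n/\min_s\nu_s$.

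\emph{Step 5: proof of \textup{(c)}.} The hypothesis implies $\min_s\nu_s\to\infty$. Take any sequences of vectors $a$, parameters $\mu$ and functions $\varphi$. There is a unit vector $u$ such that
\[
T_n(a)=\sigma^{-1}\sum_{s,k}u_{sk}\sqrt{\nu_{sk}}\,\{\hat\mu_n(s,k)-\mu_{sk}\}.
\]
Let $W_{sk}=N_n(s,k)\{\hat\mu_n(s,k)-\mu_{sk}\}$ be the sum of the errors observed in the cell, and put $T'=\sigma^{-1}\sum_{s,k}u_{sk}W_{sk}/\sqrt{\nu_{sk}}$. By \eqref{block}, \eqref{track} and the Cauchy--Schwarz inequality,
\begin{align*}
E|T_n(a)-T'|&\le\sum_{s,k}\frac{|u_{sk}|}{\sigma\sqrt{\nu_{sk}}}\,\|N_n(s,k)-\nu_{sk}\|\,\|\hat\mu_n(s,k)-\mu_{sk}\|\\
&\le C\sum_{s,k}|u_{sk}|\,\psi(\nu_s^{-1/2})\le C\Bigl\{\sum_s\psi(\nu_s^{-1/2})^2\Bigr\}^{1/2}\to0 .
\end{align*}
Written as a sum over patients, $T'$ is a martingale for the filtration generated by all the covariates, all the uniform variables and the responses observed so far. Its conditional variances add up to $\sum_{s,k}u_{sk}^2N_n(s,k)/\nu_{sk}$, which tends to $1$ in $L^1$ by \eqref{track}. Each increment is an error multiplied by a predictable coefficient of size at most $\sigma^{-1}(c\min_s\nu_s)^{-1/2}$. Uniform integrability therefore gives the conditional Lindeberg condition. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, $T'\to N(0,1)$ in law. The sequences were arbitrary and $\Phi$ is continuous, so (P3) holds uniformly. \qed

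\subsection{Proof of Theorem \ref{main}: necessity of (D1) and (D2)}\label{a2}
The function $h$ is not constant on some segment parallel to an axis. After exchanging the treatments if necessary, there is $y_0$ such that $x\mapsto h(x,y_0)$ is not constant. Here and in Appendix \ref{a3} we fix $\mu_{sB}=y_0$, and we write $\mu_s$ for $\mu_{sA}$ and $h(x)$ for $h(x,y_0)$.

By subdividing an interval at whose ends $h$ differs, we find $\kappa>0$ with the following property: for each $\rho\in(0,1]$ there are two points at distance at most $\rho$ at which $h$ differs by at least $\kappa\rho$. Given numbers $\rho_s$, draw the $\mu_s$ independently and uniformly from such pairs. Guess $\mu_s$ to be the point of its pair whose value of $h$ is nearer to $\pi_n(s)$. The guess is correct whenever $|\pi_n(s)-\pi^*(s)|<\kappa\rho_s/2$.

The trial is a function of the variables $\mu_s+\varepsilon_{sAj}$, $j\le N_n(s)$, and of variables that carry no information on $\mu$. Suppose that all of these are revealed. Given the covariates we then have $S$ independent testing problems, with Bayes errors at least
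\[
\alpha_s=\Phi\bigl(-\rho_s\sqrt{N_n(s)}/(2\sigma)\bigr).
\]
So, given the covariates, guess $s$ is wrong with probability at least $\alpha_s$, and all the guesses are correct with probability at most $\prod_s(1-\alpha_s)$. As $\alpha_s$ is convex in $N_n(s)$, we have $E\alpha_s\ge\Phi(-\rho_s\sqrt{\nu_s}/(2\sigma))$.

First take $\rho_s=\min(1,\nu_s^{-1/2})$. The risk in (P1), averaged over $\mu$, is at least
\[
\frac\kappa2\,\Phi\Bigl(-\frac1{2\sigma}\Bigr)\sum_sp_s\min(1,\nu_s^{-1/2}).
\]
This is the minimax lower bound. The sum is at least $\sum_s\min(p_s,1/n)$, so (P1) implies (D1).

Next take $\rho_s=\rho$. Multinomial counts are negatively associated \cite{JP}, so $E\prod_sf_s(N_n(s))\le\prod_sEf_s(N_n(s))$ for nonnegative nondecreasing functions $f_s$. Hence all the guesses are correct with probability at most
\[
\exp\Bigl\{-\sum_s\Phi\bigl(-\rho\sqrt{\nu_s}/(2\sigma)\bigr)\Bigr\}.
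\]
Under (P2) this must tend to $1$. Since $\Phi(-x)\ge e^{-x^2}/C$ for $x\ge0$, we get $\sum_s\exp\{-\rho^2\nu_s/(4\sigma^2)\}\to0$ for every $\rho\in(0,1]$. This is (D2). \qed

\subsection{Proof of Theorem \ref{main}: necessity of (D3)}\label{a3}
Suppose that a sequence of designs has (P3) uniformly in $\mu$, and that along a subsequence
\[
\lambda^2:=\sum_s1/\nu_s\ge\lambda_0^2>0 .
\]
We show that $h$ is constant. The plan is to split the strata into regular ones, which produce a bias, and irregular ones, which a design might use to offset it. The regular strata already account for all the variance that (P3) allows, and this will force the bias of the irregular ones to be negligible.

Stratum $s$ is empty with probability $(1-p_s)^n$, and then its standardized error takes a fixed value. By (P3) these atoms vanish uniformly, so $\min_s\nu_s\to\infty$. The weights $q_s=1/(\lambda^2\nu_s)$ therefore satisfy $\sum_sq_s=1$ and $\max_sq_s\to0$.

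Draw the $\mu_s$ independently and uniformly from $[-K,K]$. From now on probabilities include this draw. Extend $h$ to $\mathbb R$ by its boundary values. Write $\hat\mu_s=\hat\mu_n(s,A)$ and $\tau_s=\sigma/\sqrt{N_n(s,A)}$, and let $\F$ be the $\sigma$-field of the data. The factors contributed to the likelihood by the design do not involve $\mu$. So, given $\F$, the $\mu_s$ are independent, and $\mu_s$ has the law $N(\hat\mu_s,\tau_s^2)$ conditioned on $[-K,K]$. For an empty cell $\tau_s=\infty$ and this law is uniform. Let $f_s^*$ be the maximum of its density. Integrating over an interval of length $\min(\tau_s,K)$ next to $\hat\mu_s$ shows that
\begin{equation}\label{dens}
f_s^*\le C\max(1,1/\tau_s)\qquad\text{if }|\hat\mu_s|\le K .
\end{equation}

\emph{Step 1: most strata are on target.} Take any sequence of strata $s=s_n$. By (P3),
\begin{equation}\label{single}
\sqrt{\nu_sh(\mu_s)}\,(\hat\mu_s-\mu_s)/\sigma\to N(0,1)\quad\text{in law}.
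\end{equation}
In particular $\hat\mu_s-\mu_s\to0$ in probability, so $K-|\hat\mu_s|$ converges in law to a positive variable. By \eqref{dens}, for all $x,\eta>0$,
\[
\Pr\{|\hat\mu_s-\mu_s|\le\eta,\ |\hat\mu_s|\le K,\ \tau_s\ge x\}\le C\eta\max(1,1/x).
\]
Letting $n\to\infty$ and then $\eta\to0$, we see that $\tau_s\to0$ in probability. Consequently the conditional law of $\zeta_s=(\hat\mu_s-\mu_s)/\tau_s$ tends to $N(0,1)$ in total variation, in probability.

The variable $V_s=\nu_sh(\hat\mu_s)\tau_s^2/\sigma^2$ is $\F$-measurable, and $\sqrt{V_s}\,\zeta_s\to N(0,1)$ in law by \eqref{single}. Hence $Ee^{-t^2V_s/2}\to e^{-t^2/2}$ for $t\ne0$. The cases $t^2=2$ and $t^2=4$ show that $e^{-V_s}\to e^{-1}$ in $L^2$. As $s_n$ was arbitrary, $V_s\to1$ and $\hat\mu_s-\mu_s\to0$ in probability, uniformly in $s$.

Call $s$ \emph{regular}, and write $s\in\mathcal R$, if $|\hat\mu_s|\le K-\eta_n$ and $|V_s-1|\le\eta_n$. Here $\eta_n\to0$ so slowly that $\eta_n^2\min_s\nu_s\to\infty$ and $\max_s\Pr(s\notin\mathcal R)\to0$. The set $\mathcal R$ is $\F$-measurable. For every continuous $f$ on $[-K,K]$,
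\begin{equation}\label{lln}
\sum_{s\in\mathcal R}q_sf(\hat\mu_s)\to Ef(\mu_1)\quad\text{in probability}.
\end{equation}
Indeed, the sum differs from $\sum_sq_sf(\mu_s)$ by $o(1)$ in $L^1$, and the latter has variance $O(\max_sq_s)$.

\emph{Step 2: the regular strata account for all the variance.} Let $\chi$ be either the constant $1$ or a nonzero smooth function with compact support in $(-K,K)$. Put
\[
Y_s=\chi(\mu_s)(\hat\mu_s-\mu_s),\qquad T^{\rm reg}=\frac1\lambda\sum_{s\in\mathcal R}Y_s,\qquad T^{\rm irr}=\frac1\lambda\sum_{s\notin\mathcal R}Y_s .
\]
Given $\mu$, take $a_{sA}=\chi(\mu_s)$ and $a_{sB}=0$. Then $a\ne0$ with probability tending to one, and
\[
T^{\rm reg}+T^{\rm irr}=T_n(a)\Bigl\{\sigma^2\sum_sq_s\chi(\mu_s)^2/h(\mu_s)\Bigr\}^{1/2}.
\]
Since (P3) is uniform in $a$ and $\mu$, it follows that
\begin{equation}\label{Tlimit}
T^{\rm reg}+T^{\rm irr}\to N(0,v)\quad\text{in law},\qquad v=\sigma^2E\{\chi(\mu_1)^2/h(\mu_1)\}>0 .
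\end{equation}
For regular $s$ we have $\sqrt{\nu_s}\,Y_s=\sigma\{V_s/h(\hat\mu_s)\}^{1/2}\chi(\hat\mu_s-\tau_s\zeta_s)\,\zeta_s$. Given $\F$, the variable $\zeta_s$ is a standard normal conditioned on an interval that contains $[-\eta_n/\tau_s,\eta_n/\tau_s]$, and $\eta_n/\tau_s\to\infty$ uniformly. So, uniformly over regular $s$,
\[
\nu_s\Var(Y_s\mid\F)=\sigma^2\chi(\hat\mu_s)^2/h(\hat\mu_s)+o(1),\qquad E(|\sqrt{\nu_s}\,Y_s|^3\mid\F)\le C .
\]
Let $m=E(T^{\rm reg}\mid\F)$. Since $T^{\rm reg}=\sum_{s\in\mathcal R}\sqrt{q_s}\sqrt{\nu_s}\,Y_s$ and $\sum_sq_s^{3/2}\to0$, Lyapunov's theorem and \eqref{lln} give
\[
E\bigl(e^{it(T^{\rm reg}-m)}\mid\F\bigr)\to e^{-t^2v/2}\quad\text{in probability}.
\]
The two parts are conditionally independent, so
\[
Ee^{it(T^{\rm reg}+T^{\rm irr})}=e^{-t^2v/2}\,Ee^{it(m+T^{\rm irr})}+o(1).
\]
Comparing with \eqref{Tlimit}, we obtain
\begin{equation}\label{cancel}
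m+T^{\rm irr}\to0\quad\text{in probability}.
\end{equation}

\emph{Step 3: the irregular strata have little posterior variance.} Take $\chi=1$, and let $\mu'$ be a conditionally independent copy of $\mu$ given $\F$. Subtracting the two versions of \eqref{cancel} gives
\[
\Xi:=\frac1\lambda\sum_{s\notin\mathcal R}(\mu_s'-\mu_s)\to0\quad\text{in probability}.
\]
Given $\F$, the terms of $\Xi$ are independent, symmetric and bounded by $2K/\lambda_0$. Let $t=\lambda_0/(2K)$. Since $0<\cos x\le1-x^2/3$ for $|x|\le1$,
\[
E(\cos t\Xi\mid\F)\le\exp(-2t^2\Lambda/3),\qquad \Lambda:=\frac1{\lambda^2}\sum_{s\notin\mathcal R}\Var(\mu_s\mid\F).
\]
As $E\cos t\Xi\to1$, we conclude that $\Lambda\to0$ in probability.

\emph{Step 4: posterior variance controls bias.} Now let $\chi$ be smooth and supported in $[-K+\delta,K-\delta]$, with $\delta>0$. We claim that in every stratum
\begin{equation}\label{control}
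|E(Y_s\mid\F)|+E(Y_s^2\mid\F)\le C\Var(\mu_s\mid\F),
\end{equation}
where $C$ may depend on $\chi$. For an empty cell this holds because $Y_s$ is bounded and the variance is $K^2/3$. Otherwise $\tau=\tau_s\le\sigma$, and integration by parts gives
\begin{equation}\label{stein}
E(Y_s\mid\F)=-\tau^2E\{\chi'(\mu_s)\mid\F\},\qquad
E(Y_s^2\mid\F)=E\{\tau^2\chi^2(\mu_s)+\tau^4(\chi^2)''(\mu_s)\mid\F\}.
\end{equation}
Both are at most $C\tau^2P$ in absolute value, where $P=\Pr(|\mu_s|\le K-\delta\mid\F)$. A law with density bounded by $f_s^*$ has variance at least $1/\{12(f_s^*)^2\}$. It therefore suffices to show that $(\tau f_s^*)^2P\le C$.

If $|\hat\mu_s|\le K$, this follows from \eqref{dens}. Otherwise we may assume by symmetry that $\hat\mu_s=K+\tau u$ with $u>0$. Then $K-\mu_s$ has conditional density on $[0,2K]$ proportional to
\[
g(x)=\exp\{-ux/\tau-x^2/(2\tau^2)\}.
\]
We have $g(x)\ge e^{-3/2}$ for $x\le\min\{K,\tau/(1+u)\}$, so $\tau f_s^*\le C(1+u)$. Also $g(x+\delta)\le e^{-u\delta/\sigma}g(x)$ for $x\ge0$, so $P\le e^{-u\delta/\sigma}$. As $(1+u)^2e^{-u\delta/\sigma}$ is bounded, \eqref{control} follows.

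\emph{Step 5: conclusion.} For $\chi$ as in Step 4, \eqref{control} gives $|E(T^{\rm irr}\mid\F)|\le C\lambda\Lambda$ and $\Var(T^{\rm irr}\mid\F)\le C\Lambda$. Since $\lambda\ge\lambda_0$, Step 3 shows that $T^{\rm irr}/\lambda\to0$ in probability. By \eqref{cancel}, $m/\lambda\to0$ in probability as well.

On the other hand, uniformly over regular $s$ we have $\nu_s\tau_s^2=\sigma^2/h(\hat\mu_s)+o(1)$ and $E\{\chi'(\mu_s)\mid\F\}=\chi'(\hat\mu_s)+o(1)$. So \eqref{stein} and \eqref{lln} give
\[
\frac m\lambda=-\sum_{s\in\mathcal R}q_s\nu_s\tau_s^2E\{\chi'(\mu_s)\mid\F\}\to-\frac{\sigma^2}{2K}\int_{-K}^K\frac{\chi'(x)}{h(x)}\,dx\quad\text{in probability}.
\]
The integral thus vanishes for every smooth $\chi$ with compact support in $(-K,K)$. Hence the continuous function $1/h$ is constant, contrary to the choice of $y_0$. \qed

\subsection{Proof of Proposition \ref{shift}}\label{a4}
By (D2) and Bernstein's inequality, $\max_s|N_n(s)/\nu_s-1|\to0$ in probability. With (P2) this gives
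\begin{equation}\label{stable}
\max_{s,k}|N_n(s,k)/\nu_{sk}-1|\to0\quad\text{in probability}.
\end{equation}
We may therefore work on the $\F$-measurable event $\mathcal E$ that $N_n(s,k)\ge\nu_{sk}/2$ in every cell.

Let $\tau_{sk}=\sigma/\sqrt{N_n(s,k)}$ and $\ell_{sk}=2f_k'(\mu_{sk})/f_k(\mu_{sk})$, so that $E\ell_{sk}^2\le4\int(f_k')^2<\infty$. Given $\F$, the variables $W_{sk}=\{\hat\mu_n(s,k)-\mu_{sk}\}/\tau_{sk}$ are independent. With respect to the standard normal law $\gamma$, the variable $W_{sk}$ has a density $\varrho(x)$ proportional to $f_k^2(\hat\mu_n(s,k)-\tau_{sk}x)$. Integration by parts gives $E(W_{sk}\mid\F)=-\tau_{sk}E(\ell_{sk}\mid\F)$.

By Talagrand's inequality \cite{Tal}, the squared quadratic Wasserstein distance from $\varrho\gamma$ to $\gamma$ is at most $2\int\varrho\log\varrho\,d\gamma$. By the logarithmic Sobolev inequality \cite{Gross}, this is at most $\int(\varrho')^2/\varrho\,d\gamma$. Hence the monotone transformation of $W_{sk}$ into a conditionally standard normal variable $\zeta_{sk}$ satisfies
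\[
E\{(W_{sk}-\zeta_{sk})^2\mid\F\}\le\tau_{sk}^2E(\ell_{sk}^2\mid\F).
\]
The variables $r_{sk}=W_{sk}-\zeta_{sk}+\tau_{sk}\ell_{sk}$ are conditionally independent and centered, with conditional second moments at most $4\tau_{sk}^2E(\ell_{sk}^2\mid\F)$.

Put $u_{sA}=\sqrt n\,p_s\tau_{sA}$ and $u_{sB}=-\sqrt n\,p_s\tau_{sB}$. Then
\[
\sqrt n\,(\hat\theta_n-\bar\theta)=\sum_{s,k}u_{sk}\zeta_{sk}-\sum_{s,k}u_{sk}\tau_{sk}\ell_{sk}+\sum_{s,k}u_{sk}r_{sk}.
\]
The first sum is conditionally normal with variance $\sum_{s,k}u_{sk}^2$. This tends to $v$ in probability, by \eqref{stable} and because $\max_sp_s\to0$. On $\mathcal E$ the last sum has second moment at most $C\sum_sp_s/\nu_s\to0$. Finally $S\to\infty$, so \eqref{stable} and the law of large numbers give
\[
-\frac{\sqrt n}{S}\sum_{s,k}u_{sk}\tau_{sk}\ell_{sk}\to-\sigma^2E\Bigl\{\frac{\ell_{1A}}{h(\theta_1)}-\frac{\ell_{1B}}{1-h(\theta_1)}\Bigr\}=\sigma^2Ew'(\theta_1)=b
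\]
in probability. The first equality is integration by parts, using $w=1/h+1/(1-h)$. Both statements follow. \qed

\end{document}
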